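# Separating Lemma-Free Rewriting Induction from Proof Tableaux of Hoare Logic by Counting Extra Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** An induction hypothesis of rewriting induction (RI) may have *extra variables*, which occur in its constraint but not in its terms. In this paper, we determine how many of them RI needs in order to prove Hoare triples without lemma equations. We consider *while* programs whose constrained rewriting systems are terminating, with quantifier-free assertions over integer addition, subtraction, multiplication and division. Provability is relative to the truth of arithmetical side conditions. With no extra variable, RI proves exactly the triples that have a proof tableau. With one per hypothesis, it proves exactly those that have a bounded Diophantine invariant. With two, it proves every triple that holds. We also show that the three levels are distinct. Even when a proof tableau exists, no computable function bounds its size in terms of an RI proof with one extra variable.

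## 1 Introduction

*Rewriting induction* (RI) [20] proves equations by well-founded induction on a rewrite relation. It has been adapted to *logically constrained term rewriting systems* (LCTRSs) in order to verify imperative programs [7, 12], and has been extended to higher-order systems [8] and existentially quantified equations [19]. Mizutani and Nishida [18] connected it with Hoare logic. They turn every *proof tableau*, a program annotated with quantifier-free assertions, into an inference sequence of RI whose induction hypotheses carry the loop invariants. They leave the opposite direction as future work.

The two formalisms use the same formulas but read them differently. If a variable occurs in the constraint of a hypothesis and not in its terms, then it may take a new value each time the hypothesis is applied. Such *extra variables* arise in RI as names for overwritten values, and tableaux have no counterpart to them. We ask how much each of them adds to the power of RI.

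In this paper, we answer this question for *lemma-free* inference sequences, which start from the equation of the triple alone and use the five inference rules of [18]. The *width* of a sequence is the largest number of extra variables in one of its hypotheses. The following table shows which triples have a lemma-free sequence of a given width. The first signature is that of the assertions in [18], and the second is the standard integer signature of LCTRSs.

| width | $+,-,*,\mathsf{div},\mathsf{mod}$ | with $\mathsf{exp}$ added |
|---|---|---|
| $0$ | those with a proof tableau | those with a proof tableau |
| $\le 1$ | those with a bounded Diophantine invariant | all that hold |
| $\le 2$ | all that hold | all that hold |

The sequences are valid proofs exactly when the LCTRS of the program is terminating. Different entries in one column are separated by such programs. As in Cook's theorem [5], side conditions are only required to be true over the integers.

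We proceed as follows:

1. We show that sequences of width at most $k$ correspond to invariants definable with $k$ existential quantifiers.
2. We show that a single quantifier can always be bounded by a polynomial, whereas two quantifiers simulate any number.
3. We construct programs that separate the levels.

We also obtain a result on Hoare logic itself. Tableaux prove every totally correct triple if two logical variables may be quantified existentially in the pre-condition, and one such variable is not enough.

The closest earlier results concern the assertions that Hoare logic needs. Recursively enumerable (r.e.) assertions suffice and decidable ones do not [1, 2]. Together with the theorem on nine unknowns [11], the positive result gives invariants with nine existential quantifiers. The negative results do not apply to terminating LCTRSs, for which a decidable invariant always exists. Cyclic proofs have been related to RI [10] and to Hoare logic [3], and proof rules that simplify invariants are studied in [6]. To our knowledge, the number of extra variables in RI has not been studied.

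The contribution of this paper is the exact threshold for completeness, a characterization of each level below it, and the separations. Two of the techniques have precedents. Describing integer quotients by polynomials on residue classes is the idea behind [4, 13], and the step from undecidability to non-computable size gaps follows Hartmanis [9].

Section 2 recalls LCTRSs and programs, Section 3 proof tableaux, and Section 4 RI. Section 5 characterizes the three levels, and Section 6 separates them. Section 7 concludes.

## 2 Preliminaries

In this section, we recall what we need from [7, 18], together with some facts on arithmetic.

### 2.1 Logically Constrained Term Rewriting Systems

We use the sorts $\mathit{int}$, $\mathit{bool}$ and $\mathit{state}$. The *values* are the integers, $\mathsf{true}$ and $\mathsf{false}$. Terms of sort $\mathit{int}$ are built from variables and integers by $+,-,*,\mathsf{div}$, where $a \mathbin{\mathsf{div}} b=\lfloor a/b\rfloor$ and $a \mathbin{\mathsf{div}} 0=0$. The other usual rounding conventions give the same definable sets, by case distinction. We read $a \mathbin{\mathsf{mod}} b$ as $(a-(a \mathbin{\mathsf{div}} b)*b)*(b \mathbin{\mathsf{div}} b)$. Exponentiation $\mathsf{exp}$ is absent unless we say otherwise. A *constraint*, or *assertion*, is a quantifier-free formula over comparisons of such terms.

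A substitution $\gamma$ *respects* a constraint $\chi$ if it maps the variables of $\chi$ to values and makes $\chi$ true. A rule $\ell\to r\ [g]$ rewrites $\ell\gamma$ to $r\gamma$ in any context, provided that $\gamma$ respects $g$ and maps the variables of $r$ not in $\ell$ to values. Every LCTRS also has the *calculation rules* $f(\vec x)\to y\ [y=f(\vec x)]$ for the theory operations $f$.

The *instances* of a constrained term $s\,[\chi]$ are the terms $s\gamma$ with $\gamma$ respecting $\chi$. We write $s\,[\chi]\sim t\,[\chi']$ if both have the same instances. A *base step* replaces a subterm $\ell\delta$ of $s\,[\chi]$ by $r\delta$. It requires that $\chi\Rightarrow g\delta$ is valid, and that each variable which the rule needs to be a value is mapped to a value or a variable of $\chi$. A rewrite step on constrained terms is a base step preceded and followed by $\sim$.

**Lemma 2.1.** *If $s\,[\chi]$ rewrites to $t\,[\chi']$ by a rule $\rho$, then every (ground) instance of $s\,[\chi]$ rewrites by $\rho$ to a (ground) instance of $t\,[\chi']$.*

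*Proof.* The relation $\sim$ preserves instances. If a base step uses $\delta$, and $\gamma$ respects the constraint, then $\delta$ followed by $\gamma$ meets the conditions for applying $\rho$. Reducts of ground terms are ground. □

### 2.2 While Programs and Their LCTRSs

Let $P$ be a *while* program with integer variables $\vec x=x_1,\dots,x_n$ and lines $1,\dots,m$, the last of which is blank. Its LCTRS $\mathcal R_P$ has symbols $\mathsf{state}_i:\mathit{int}^n\Rightarrow\mathit{state}$. Writing $i\to j\ [g]$ for $\mathsf{state}_i(\vec x)\to\mathsf{state}_j(\vec x)\ [g]$, its rules are as follows:

- $x_l:=e$ on line $i$ gives $\mathsf{state}_i(\vec x)\to\mathsf{state}_{i+1}(\vec x\{x_l\mapsto e\})$.
- **skip** on line $i$ gives $i\to i+1$.
- **if** $(g)$ on line $i$, with **else** on line $l$ and closing brace on line $j$, gives $i\to i+1\ [g]$, $\ i\to l+1\ [\neg g]$, $\ l\to j+1$ and $j\to j+1$.
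- **while** $(g)$ on line $i$, with closing brace on line $j$, gives $i\to i+1\ [g]$, $\ i\to j+1\ [\neg g]$ and $j\to i$.

A *state* is a pair $(i,\vec a)$ with $\vec a\in\mathbb Z^n$, and it is *final* if $i=m$. The rules give each non-final state $\sigma$ a unique successor $\mathit{next}(\sigma)$. For final $\sigma$ we put $\mathit{next}(\sigma)=\sigma$.

**Lemma 2.2.** *If every state reaches a final state, then $\mathcal R_P$ is terminating.*

*Proof.* Calculations alone terminate, and subterms of sort $\mathit{state}$ are never nested or duplicated. An infinite reduction therefore applies $\mathcal R_P$ infinitely often to one such subterm. Replacing its variables by $0$ and evaluating the arguments gives an execution that never reaches line $m$. □

### 2.3 Facts on Arithmetic

We use the following published results.

- **(F1)** Every r.e. set $X\subseteq\mathbb Z^n$ equals $\{\vec a\mid\exists\vec w\in\mathbb N^r.\ p(\vec a,\vec w)=0\}$ for some integer polynomial $p$ [15].
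- **(F2)** Every primitive recursive function is computed by a LOOP program [17]. Such a program consists of assignments $x:=0$, $x:=x+1$, $x:=y$ and loops whose number of iterations is fixed on entry.
- **(F3)** For the standard enumeration $(W_e)$ of the r.e. subsets of $\mathbb N$, the set $\{e\mid W_e\text{ is finite}\}$ is $\Sigma^0_2$-complete [21].
- **(F4)** Every Kalmár elementary function on $\mathbb N$ is obtained by substitution from constants, $a+b$, $a\bmod b$, $a^2$ and $2^a$ [14]; see also [16].

## 3 Proof Tableaux of Hoare Logic

From now on, $\varphi$ and $\psi$ are assertions over $\vec x$. The triple $\{\varphi\}\,P\,\{\psi\}$ *holds* if every halting execution that starts in $\varphi$ ends in $\psi$. It is *totally correct* if, in addition, all executions that start in $\varphi$ halt.

**Definition 3.1** ([18]). A *proof tableau* for $\{\alpha\}\,P\,\{\psi\}$ is obtained by inserting assertions into $P$ so that it begins with $@\alpha$ and ends with $@\psi$. For adjacent assertions $@\beta;@\beta'$, the formula $\beta\Rightarrow\beta'$ must be valid. Every statement must occur in one of these patterns:

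- $@\beta\{x\mapsto e\};\ x:=e;\ @\beta$
- $@\beta;\ \mathbf{skip};\ @\beta$
- $@\beta;\ \mathbf{if}(g)\{@\beta\wedge g;\dots;@\xi\}\,\mathbf{else}\,\{@\beta\wedge\neg g;\dots;@\xi\};\ @\xi$
- $@\zeta;\ \mathbf{while}(g)\{@\zeta\wedge g;\dots;@\zeta\};\ @\zeta\wedge\neg g$

We allow assertions to contain variables other than $\vec x$, and call these *logical variables*.

**Definition 3.2.** A final state is *good* if it satisfies $\psi$. A set of states is *inductive* if it is closed under $\mathit{next}$ and all its final states are good. An *invariant* of $\{\varphi\}\,P\,\{\psi\}$ is an inductive set containing every $(1,\vec a)$ that satisfies $\varphi$.

A set $X\subseteq\mathbb Z^n$ is *$k$-definable* if it is defined by $\exists u_1\dots u_k.\ \chi$ for a constraint $\chi$, with the $u_j$ ranging over $\mathbb Z$. It is *bounded Diophantine* (cf. [22]) if, for some integer polynomial $p$ and some $c\in\mathbb N$,
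$$X=\{\vec a\mid p(\vec a,\vec w)=0\text{ for some natural numbers }w_1,\dots,w_r<\langle\vec a\rangle^c\},\qquad \langle\vec a\rangle=2+\textstyle\sum_j a_j^2 .$$
A set $I$ of states has one of these properties if each set $\{\vec a\mid(i,\vec a)\in I\}$ has it.

Clearly, a triple with an invariant holds. The following lemma is the usual correspondence between Hoare proofs and Floyd's annotations.

**Lemma 3.3.** *Let $\alpha$ be an assertion over $\vec x,\vec u$. Then $\{\alpha\}\,P\,\{\psi\}$ has a proof tableau iff there are assertions $\chi_1,\dots,\chi_m$ over $\vec x,\vec u$ such that $\alpha\Rightarrow\chi_1$ is valid and $\{(i,\vec a)\mid\chi_i(\vec a,\vec b)\}$ is inductive for every $\vec b$. In particular, $\{\varphi\}\,P\,\{\psi\}$ has a proof tableau iff it has a $0$-definable invariant.*

*Proof.* These sets are inductive iff $\chi_m\Rightarrow\psi$ is valid and, for every rule $\mathsf{state}_i(\vec x)\to\mathsf{state}_j(\vec t\,)\ [g]$, so is
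$$\chi_i\wedge g\Rightarrow\chi_j\{\vec x\mapsto\vec t\,\}.\tag{$*$}$$
Given a tableau, replace all variables outside $\vec x,\vec u$ by fixed values, and let $\chi_i$ be the assertion just before line $i$. The patterns and the implications between adjacent assertions give $(*)$ and $\alpha\Rightarrow\chi_1$.

Conversely, we annotate a statement on lines $i,\dots,j$ as follows, where $T,T'$ are the recursively annotated bodies:

- $@\chi_i;\ @\chi_{i+1}\{x\mapsto e\};\ x:=e;\ @\chi_{i+1}$
- $@\chi_i;\ \mathbf{skip};\ @\chi_i;\ @\chi_{i+1}$
- $@\chi_i;\ \mathbf{if}(g)\{@\chi_i\wedge g;T;@\chi_{j+1}\}\,\mathbf{else}\,\{@\chi_i\wedge\neg g;T';@\chi_{j+1}\};\ @\chi_{j+1}$
- $@\chi_i;\ \mathbf{while}(g)\{@\chi_i\wedge g;T;@\chi_i\};\ @\chi_i\wedge\neg g;\ @\chi_{j+1}$

After concatenation, each required implication is trivial or an instance of $(*)$. It remains to put $@\alpha$ first and $@\psi$ last. □

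## 4 Rewriting Induction on LCTRSs

In this section, we recall the RI framework of [18] and define width. With a new symbol $\mathsf{chk}:\mathit{state}\Rightarrow\mathit{bool}$, let
$$\mathcal R_{\mathit{check}}=\{\ \mathsf{chk}(\mathsf{state}_m(\vec x))\to\mathsf{true}\ [\psi],\quad \mathsf{chk}(\mathsf{state}_m(\vec x))\to\mathsf{false}\ [\neg\psi]\ \}$$
and $\mathcal R=\mathcal R_P\cup\mathcal R_{\mathit{check}}$. The triple is represented by the equation
$$e_P:\quad \mathsf{chk}(\mathsf{state}_1(\vec x))\approx\mathsf{true}\ [\varphi].$$

RI acts on pairs $(\mathcal E,\mathcal H)$ of finite sets of equations and *hypotheses*. A subterm is *basic* if its root is the root of a left-hand side in $\mathcal R$ and its arguments are built from variables, values and $\mathsf{state}_m$. Each inference rule selects an equation $s\approx t\ [\chi]$ of $\mathcal E$, read in either direction.

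- **CaseSplitting** chooses a basic subterm $s|_p$. It replaces the equation by all equations $s[r]_p\gamma\approx t\gamma\ [\chi\gamma\wedge g\gamma]$, where $\ell\to r\ [g]$ is a renamed rule of $\mathcal R$ and $\gamma$ is a most general unifier of $s|_p$ and $\ell$.
- **Expansion** does the same, and adds $s\to t\ [\chi]$ to $\mathcal H$.
- **Simplification** replaces the equation by $s'\approx t\ [\chi']$, where $s\,[\chi]$ rewrites to $s'\,[\chi']$ in $\mathcal R\cup\mathcal H$.
- **Generalization** replaces $\chi$ by $\chi'$, where $\chi\Rightarrow\chi'$ is valid.
- **Deletion** removes the equation if $s=t$ or $\chi$ is unsatisfiable.

An inference sequence from $(\mathcal E,\emptyset)$ to $(\emptyset,\mathcal H)$ is *valid* if $\mathcal R\cup\mathcal H$ is terminating.

**Theorem 4.1** ([7, 18]). *If a valid inference sequence starts from $(\{e_P\},\emptyset)$, then $\{\varphi\}\,P\,\{\psi\}$ is totally correct.*

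**Definition 4.2.** A *lemma-free sequence* for $\{\varphi\}\,P\,\{\psi\}$ is an inference sequence from $(\{e_P\},\emptyset)$ to some $(\emptyset,\mathcal H)$ that applies Simplification only to equations with satisfiable constraints. Its *width* is the least $k$ such that every hypothesis in $\mathcal H$ has at most $k$ variables occurring only in its constraint.

The condition on Simplification is needed to exclude lemmas. All terms of one sort with unsatisfiable constraints are equivalent under $\sim$, so Simplification followed by Generalization could otherwise produce arbitrary Boolean equations.

**Lemma 4.3.** *In a lemma-free sequence, the following hold.*

*(a) Every equation has the form $s\approx\mathsf{true}\ [\chi]$, where $s$ is a Boolean value, a Boolean variable, or a term $\mathsf{chk}(\mathsf{state}_i(\vec t\,))$. Every hypothesis has the form $\mathsf{chk}(\mathsf{state}_i(\vec t\,))\to\mathsf{true}\ [\chi]$, where the $t_j$ are variables or values.*

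*(b) The sequence is valid iff $\mathcal R_P$ is terminating.*

*Proof.* (a) We use induction along the sequence. Only the third form of $s$ has a basic subterm, and only if the $t_j$ are variables or values. Thus all rules other than Simplification preserve the claim.

In Simplification the constraint is satisfiable. A value or variable then has an irreducible instance, so by Lemma 2.1 the rewritten side has the third form. A constrained term with a satisfiable constraint has an instance obtained just by replacing some variables by values. Hence $\sim$ relates the third form only to the third form, and a value only to values and variables. A base step takes the third form to the third form or to a Boolean value.

(b) Each step with $\mathcal R_{\mathit{check}}\cup\mathcal H$ erases an occurrence of $\mathsf{chk}$, and no step creates one. An infinite reduction therefore ends in an infinite reduction of $\mathcal R_P$. The converse is immediate. □

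## 5 Counting Extra Variables

In this section, we first show on an example what an extra variable does, and then characterize each width.

### 5.1 Overview

The following program $P_0$ squares $x$ and then subtracts successive odd numbers. The variable $z$ is needed only in Section 6.

```
1  y := 0;
2  z := 0;
3  x := x * x;
4  while (x > 0) {
5    x := x - 2 * y - 1;
6    y := y + 1;
7  }
8
```

Each iteration increases $y$, and decreases $x$ once $y\ge0$. Hence $\mathcal R_{P_0}$ is terminating by Lemma 2.2.

Consider $\{x\ge0\}\,P_0\,\{x=0\}$, and write $E_i[\chi]$ for $\mathsf{chk}(\mathsf{state}_i(\vec x))\approx\mathsf{true}\ [\chi]$. Simplification takes $E_1[x\ge0]$ through lines 1–3 to
$$E_4[u\ge0\wedge x=u^2\wedge y=0\wedge z=0],$$
where $u$ names the overwritten value of $x$. Generalization yields $E_4[\zeta]$ with
$$\zeta:\quad u\ge y\wedge y\ge0\wedge x=u^2-y^2 .$$
Expansion makes this a hypothesis and leaves $E_5[\zeta\wedge x>0]$ and $E_8[\zeta\wedge\neg(x>0)]$. The first equation simplifies to $E_4[\zeta\wedge y\ge1]$, to which the hypothesis applies. The constraint of the second implies $x=0$, so $\mathcal R_{\mathit{check}}$ applies. Two Deletion steps complete a valid lemma-free sequence of width $1$.

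A tableau cannot use $u$ in this way. Restricted to $x\ge0$ and $y=z=0$, its loop invariant would have to define the squares without a quantifier. We shall see that this is impossible.

### 5.2 Transforming Inference Sequences into Invariants and Back

A ground term $\mathsf{chk}(\mathsf{state}_i(\vec t\,))$ *denotes* the state $(i,\vec a)$, where $\vec a$ are the values of $\vec t$. For an equation or hypothesis $e$ with left-hand side $s$ and constraint $\chi$, let $S(e)$ be the set of states denoted by ground instances of $s\,[\chi]$.

**Lemma 5.1.** *From a lemma-free sequence of width at most $k$, one can compute a $k$-definable invariant.*

*Proof.* Let the sets of equations be $\mathcal E_0,\dots,\mathcal E_N=\emptyset$, and let $\mathcal H$ be the final set of hypotheses. Let $D$ consist of the good states and all states in $S(h)$ for $h\in\mathcal H$. We prove three claims.

*Claim 1. No equation in the sequence has $\mathsf{false}$ as an instance of its left-hand side.*

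Such an equation cannot be deleted, has no basic subterm, and cannot be simplified, by Lemma 2.1. Generalization keeps the instance $\mathsf{false}$. Thus $\mathcal E_N$ would be non-empty.

In particular, no left-hand side is an unconstrained variable. So $S(e)\ne\emptyset$ only if $e$ has the third form of Lemma 4.3.

*Claim 2. Suppose that Expansion or CaseSplitting is applied to $e$, and $\sigma\in S(e)$. If $\sigma$ is final, then it is good. Otherwise $\mathit{next}(\sigma)\in S(e')$ for one of the new equations $e'$.*

The state $\sigma$ is denoted by an instance in which all variables receive values. If $\sigma$ is not final, take the equation produced by the rule whose guard $\sigma$ satisfies. If $\sigma$ is final and not good, then the second rule of $\mathcal R_{\mathit{check}}$ produces an equation contradicting Claim 1.

*Claim 3. If $e\in\mathcal E_j$ and $\sigma\in S(e)$, then $\mathit{next}^d(\sigma)\in D$ for some $0\le d\le N-j$.*

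We use downward induction on $j$. The case $j=N$ is vacuous, and we may assume that the next inference selects $e$. It is not Deletion, since $S(e)\neq\emptyset$. Expansion and CaseSplitting are covered by Claim 2.

For Generalization to $e'$, choose values for all variables so that the constraint of $e$ holds and its left-hand side denotes $\sigma$. The same values show $\sigma\in S(e')$.

For Simplification to $e'$, apply Lemma 2.1 to an instance denoting $\sigma$. A calculation gives $\sigma\in S(e')$, and a rule of $\mathcal R_P$ gives $\mathit{next}(\sigma)\in S(e')$. A hypothesis $h$ gives $\sigma\in S(h)$. A rule of $\mathcal R_{\mathit{check}}$ shows that $\sigma$ is good, by Claim 1. This proves Claim 3.

By Claims 2 and 3, all final states of $D$ are good, and every $\sigma\in D$ has $\mathit{next}^d(\sigma)\in D$ for some $1\le d\le N$. Therefore
$$I=\{\sigma\mid \mathit{next}^d(\sigma)\in D\text{ for some }0\le d\le N\}$$
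is inductive. By Claim 3 for $e_P$, it is an invariant.

It remains to count quantifiers. In a hypothesis $h$ as in Lemma 4.3, rename the variables apart from $\vec x$, and then rename each variable of $\vec t$ to $x_j$, where $j$ is its first position. Then $S(h)$ is defined on line $i$ by $\chi\wedge\bigwedge_j x_j=t_j$, with the extra variables quantified existentially. Boolean variables are eliminated by case distinction.

Finite unions of $k$-definable sets are $k$-definable, because the disjuncts can share their quantified variables. So are preimages under $\mathit{next}$. Indeed, if the formulas $\exists\vec u.\,\chi_j$ define a set, then its preimage on a line $i<m$ is defined by $\exists\vec u.\bigvee(g\wedge\chi_j\{\vec x\mapsto\vec t\,\})$, with one disjunct for each rule for $\mathsf{state}_i$. Hence $D$ and $I$ are $k$-definable. □

For $k=0$, the converse is essentially the transformation of [18].

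**Lemma 5.2.** *A triple with a $k$-definable invariant has a lemma-free sequence of width at most $k$.*

*Proof.* Let the invariant $I$ be defined on line $i$ by $\exists u_1\dots u_k.\,\chi_i$. By adding conjuncts $x_j=x_j$, we assume that all of $\vec x$ occur in each $\chi_i$. One Generalization step achieves the same for $\varphi$.

We maintain that every equation $e$ has the form $E_i[\chi]$, that all of $\vec x$ occur in $\chi$, and that $S(e)\subseteq I$. We select any equation and delete it if $\chi$ is unsatisfiable. Otherwise we act according to line $i$.

- *Skip, else, or the end of an "if" statement.* We apply Simplification with the rule for $\mathsf{state}_i$.
- *An assignment.* We apply its rule and evaluate the assigned expression from the inside by calculations. Each calculation first uses $\sim$ to add $w=f(t_1,t_2)$ to the constraint, with $w$ fresh. Afterwards all arguments are values or variables of the constraint. The final $\sim$ of the last step restores the argument list $\vec x$, by renaming variables and adding equalities.
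- *The head of an "if" or "while" statement.* We apply CaseSplitting.
- *Line $m$.* Since $\chi\Rightarrow\psi$ is valid, we simplify with $\mathcal R_{\mathit{check}}$ and delete.
- *The end of a loop with head $j$.* Rename the variables of $\chi$ outside $\vec x$ apart from $\vec u$. Since $I$ is inductive, $\chi$ implies $\exists\vec u.\,\chi_j$. Hence one Simplification step, including its $\sim$, yields $E_j[\chi\wedge\chi_j]$. Let $h_j$ be $\mathsf{chk}(\mathsf{state}_j(\vec x))\to\mathsf{true}\ [\chi_j]$. If $h_j\in\mathcal H$, we simplify with it and delete. Otherwise we generalize to $E_j[\chi_j]$ and apply Expansion, which adds $h_j$.

The maintained properties survive because $I$ is closed under $\mathit{next}$. Expansion is used at most once per loop. Every other action replaces an equation on line $i$ by at most two equations on later lines, and so decreases the sum of the weights $3^{m-i}$. Thus we reach $(\emptyset,\mathcal H)$, and all hypotheses are among the $h_j$. □

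### 5.3 One and Two Extra Variables

We now determine the $1$-definable and $2$-definable sets. The main step is that a constraint is eventually constant on residue classes of one variable. Both the threshold and the modulus must be polynomial in the other variables. To achieve this, we follow a single residue class, since a common period for all classes may be too large.

**Lemma 5.3.** *Let $\chi(\vec x,u)$ be a constraint with $s$ symbols, and let $\vec a\in\mathbb Z^n$. Let $K_0\ge2$ be an integer bounding the absolute values of the $a_j$ and of the constants in $\chi$, and put $B=K_0^{\,s(6s+12)^s}$. For every integer $b$ there is $1\le M\le B$ such that $\chi(\vec a,u)$ has the same truth value for all $u\ge B$ with $u\equiv b\pmod M$.*

*Proof.* For $p\in\mathbb Z[U]$, let $\|p\|$ be the sum of the absolute values of its coefficients. Then $\|pq\|\le\|p\|\,\|q\|$. If $p\ne0$ and $u\ge\|p\|$, then $p(u)$ has the sign of the leading coefficient, since the other terms contribute at most $(\|p\|-1)u^{\deg p-1}$.

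Fix $b$. Call a term $t$ *$K$-tame* if there are $p\in\mathbb Z[U]$ and integers $1\le d,M\le K$ such that $\|p\|\le K$, the degree of $p$ is at most the number of occurrences of $u$ in $t$, and
$$t(\vec a,u)=p(u)/d\qquad\text{for all }u\ge K\text{ with }u\equiv b\pmod M .$$
The variables and constants of $\chi$ are $K_0$-tame. Let $t_1,t_2$ be $K$-tame, where $K\ge2$, with data $(p_1,d_1,M_1)$ and $(p_2,d_2,M_2)$ and degrees at most $s$. We show that each operation applied to them gives a $K^{6s+12}$-tame term.

For $t_1\pm t_2$ and $t_1*t_2$, take the numerators $d_2p_1\pm d_1p_2$ and $p_1p_2$, the denominator $d_1d_2$ and the modulus $M_1M_2$. These terms are $2K^2$-tame.

For $t=t_1\mathbin{\mathsf{div}}t_2$, put $F=d_2p_1$, $G=d_1p_2$ and $L=K^2$, so that $\|F\|,\|G\|\le L$. We consider only $u\ge K$ with $u\equiv b\pmod{M_1M_2}$. If $G=0$, then $t$ has value $0$. Otherwise we may assume that the leading coefficient $\lambda$ of $G$ is positive, by negating both $F$ and $G$.

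We perform pseudo-division, starting from $(d,Q,T)=(1,0,F)$. While $T\neq0$ and $j=\deg T-\deg G\ge0$, we let $\mu$ be the leading coefficient of $T$ and replace the triple by
$$(\lambda d,\ \ \lambda Q+\mu U^j,\ \ \lambda T-\mu U^jG).$$
This preserves $dF=QG+T$ and multiplies $\max(d,\|Q\|,\|T\|)$ by at most $2L$. There are at most $s+1$ rounds. At the end, $d$, $\|Q\|$, $\|T\|$ and $\|G\|$ are all at most $C=(2L)^{s+2}$, and $\deg Q\le\deg F$.

The polynomials $G$ and $G\pm T$ now have leading coefficient $\lambda$. For $u\ge2C$ we therefore have $|T(u)|<G(u)$, and the sign of $T(u)$ is constant. Let $\varepsilon=1$ if this sign is negative, and $\varepsilon=0$ otherwise. Then
$$t(\vec a,u)=\left\lfloor\frac{Q(u)+T(u)/G(u)}{d}\right\rfloor=\left\lfloor\frac{Q(u)-\varepsilon}{d}\right\rfloor .$$
If also $u\equiv b\pmod d$, this equals $(Q(u)-\varepsilon-\rho)/d$, where $\rho=(Q(b)-\varepsilon)\bmod d$. The numerator has norm at most $2C$, and the modulus $M_1M_2d$ is at most $C^2$. So $t$ is $C^2$-tame, and $C^2=(2K^2)^{2s+4}\le K^{6s+12}$.

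By induction on height, the difference of the two sides of each atom of $\chi$ is $K$-tame for $K=K_0^{(6s+12)^s}$. Its sign is thus constant for $u\ge K$ in its residue class. There are at most $s$ atoms, so the product of their moduli is at most $K^s=B$. □

**Lemma 5.4.** *(a) An infinite $0$-definable subset of $\mathbb N$ contains an infinite arithmetic progression.*

*(b) For every constraint $\chi(\vec x,u)$ there is $c$, primitive recursive in $\chi$, such that for all $\vec a$, if $\chi(\vec a,u)$ has an integer solution, then it has one with $|u|<\langle\vec a\rangle^c$.*

*Proof.* For (a), apply Lemma 5.3 to an element $b\ge B$ of the set. For (b), a solution $b\ge B$ yields a solution in $[B,2B)$. Negative solutions are treated by applying the lemma to $\chi\{u\mapsto0-u\}$. Finally, $K_0$ can be taken to be a power of $\langle\vec a\rangle$ whose exponent depends only on the constants of $\chi$. □

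**Lemma 5.5.** *The $1$-definable sets are exactly the bounded Diophantine sets. The $2$-definable sets are exactly the r.e. sets.*

*Proof.* For fixed $j\ge1$, let $\mathit{dig}_j(u,v)$ be the term $(u\mathbin{\mathsf{div}}v^{j-1})\mathbin{\mathsf{mod}}v$. For $v\ge1$, the tuple $\vec{\mathit{dig}}(u,v)$ of the first $r$ digits lies in $[0,v)^r$, and it takes every such value for some $u\in\mathbb N$.

Hence a bounded Diophantine set is defined by $\exists u.\ p(\vec x,\vec{\mathit{dig}}(u,\langle\vec x\rangle^c))=0$. By (F1), an r.e. set is defined by
$$\exists u\,v.\ \ u\ge0\wedge v\ge1\wedge p(\vec x,\vec{\mathit{dig}}(u,v))=0 .\tag{$**$}$$
Every $2$-definable set is clearly r.e.

Now let $X$ be defined by $\exists u.\,\chi$. We bound $u$ by Lemma 5.4(b) and introduce an unknown for each integer subterm of $\chi$. These unknowns are polynomially bounded too, because $|a\mathbin{\mathsf{div}}b|\le|a|$. The graph of $\mathsf{div}$ is a Boolean combination of polynomial inequalities. So we obtain a condition built by $\wedge$ and $\vee$ from atoms $q\ge0$ with $q$ a polynomial.

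Replace each atom by $q-w=0$ with a new, polynomially bounded natural unknown $w$. Express $\vee$ by products, $\wedge$ by sums of squares, and integer unknowns by differences of natural ones. Every solution of the resulting equation witnesses membership in $X$, and every member has a polynomially bounded solution. □

Combining these lemmas, we obtain the characterization.

**Theorem 5.6.** *Over $+,-,*,\mathsf{div}$, a triple $\{\varphi\}\,P\,\{\psi\}$ has a lemma-free sequence*

*(a) of width $0$ iff it has a proof tableau,*

*(b) of width at most $1$ iff it has a bounded Diophantine invariant, and*

*(c) of width at most $2$ iff it holds.*

*In each case the sequence is valid iff $\mathcal R_P$ is terminating. In (a), the tableau can be computed from the sequence.*

*Proof.* By Lemmas 5.1 and 5.2, width at most $k$ amounts to a $k$-definable invariant. Then (a) follows from Lemma 3.3 and (b) from Lemma 5.5. If the triple holds, then the states reachable from its initial states form an r.e. invariant, which gives (c). Validity is Lemma 4.3(b). □

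## 6 Separating the Levels

In this section, we show that the three levels differ, and then draw consequences for logical variables and for other signatures.

### 6.1 Two Separating Programs

Both programs compute a number, forget how it was obtained, and then test it.

**Lemma 6.1.** *Let $f:\mathbb N\to\mathbb N$ be injective, and suppose that its range $A$ has no infinite $k$-definable subset. Let $P$ have first variable $x$, a terminating LCTRS, and a line $l$ such that:*

1. *$P$ begins by assigning $0$ to all variables other than $x$;*
2. *every execution starting with $x=a\ge0$ passes through $(l,f(a),\vec0)$;*
3. *for $a\ge0$, the execution from $(l,a,\vec0)$ ends with $x=0$ iff $a\in A$.*

*Let $\varphi$ imply $x\ge0$, and let $W$ be the set of values of $x$ in solutions of $\varphi$. Then $\{\varphi\}\,P\,\{x=0\}$ holds, and it has a $k$-definable invariant iff $W$ is finite.*

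*Proof.* The triple holds by 2 and 3. If $I$ is a $k$-definable invariant, then $X=\{a\ge0\mid(l,a,\vec0)\in I\}$ is $k$-definable and $f(W)\subseteq X\subseteq A$. Hence $W$ is finite.

Conversely, let $W$ be finite, and consider the states reachable from $\{1\}\times W\times\mathbb Z^{n-1}$. They form an invariant. On the lines of the initial assignments, it is described by $x\in W$ and by equations setting some variables to $0$. Only finitely many other states are reachable. So this invariant is $0$-definable. □

**Theorem 6.2.** *For $k\in\{0,1\}$ there is a program $P_k$ with a terminating LCTRS such that the following hold over $+,-,*,\mathsf{div}$.*

*(a) The triple $\{x\ge0\}\,P_k\,\{x=0\}$ has a valid lemma-free sequence of width $k+1$, but none of width at most $k$.*

*(b) Given $\varphi$, it is $\Sigma^0_2$-complete to decide whether $\{x\ge0\wedge\varphi\}\,P_k\,\{x=0\}$ has a lemma-free sequence of width at most $k$.*

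*Proof.* The program $P_0$ of Section 5.1 satisfies the assumptions of Lemma 6.1 with $k=0$, $f(a)=a^2$ and $l=4$. Indeed, the squares contain no infinite arithmetic progression, so Lemma 5.4(a) applies.

To construct $P_1$, take a standard enumeration $\theta_0,\theta_1,\dots$ of all formulas $\exists u.\,\chi(x,u)$ without $\mathsf{exp}$. For later use, include also all quantifier-free formulas $\chi(x)$ with $\mathsf{exp}$. Evaluation of terms is primitive recursive. By Lemma 5.4(b), the truth of $\theta_j(a)$ is therefore primitive recursive in $(j,a)$.

The interval $J_a=[2^{a+1},2^{a+2})$ has more than $2^a$ elements, so two of them agree on $\theta_0,\dots,\theta_{a-1}$. Let $f(a)$ be the least element of $J_a$ that belongs to such a pair. Then $f$ is primitive recursive and strictly increasing, and so its range $A$ is primitive recursive.

If $\theta_j$ defined an infinite subset of $A$, it would hold at $f(a)$ for some $a>j$. It would then hold at another element of $J_a$, and that element is not in $A$. Thus no $\theta_j$ defines an infinite subset of $A$.

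By (F2), there are LOOP programs $F$ and $C$, with input and output in $x$, such that $F$ computes $f$ and $C$ returns $0$ exactly on $A$. We write each of their loops as $c:=w;\ \mathbf{while}(c>0)\{\dots;\ c:=c-1\}$ with a fresh counter $c$. Let
$$P_1=\mathit{clear};\ F;\ \mathit{clear};\ C,$$
where $\mathit{clear}$ assigns $0$ to all variables other than $x$, including $y$ and $z$. By induction on nesting, execution leaves every statement from any of its lines and with any integer values. Hence $\mathcal R_{P_1}$ is terminating by Lemma 2.2. Lemma 6.1 applies with $k=1$ and $l$ the first line of $C$.

(a) The negative part follows from Lemmas 5.1 and 6.1 with $W=\mathbb N$. The positive part is Section 5.1 for $k=0$, and Theorem 5.6(c) for $k=1$.

(b) For $k\le1$, the $k$-definable sets are uniformly decidable by Lemma 5.4(b). Being an invariant is thus a $\Pi^0_1$ property of their definitions, and the problem is in $\Sigma^0_2$. By Lemma 5.5, there is a constraint $\chi$ such that $a\in W_e$ iff $\exists y\,z.\ \chi(e,a,y,z)$. For $\varphi=\chi(e,x,y,z)$, Lemma 6.1 shows that the answer is positive iff $W_e$ is finite. Hardness follows from (F3). □

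Every triple in (b) has a short valid sequence of width $k+1$: one Generalization step drops $\varphi$, and the fixed sequence of (a) follows. Tableaux, when they exist, can be much larger. We measure size in bits.

**Corollary 6.3.** *There is no function $g$, even one computable with an oracle for the halting problem, such that every triple $\{x\ge0\wedge\varphi\}\,P_0\,\{x=0\}$ with a proof tableau has one of size at most $g(|\varphi|)$. All these triples have valid lemma-free sequences of width $1$ and size $O(|\varphi|)$.*

*Proof.* With the oracle we can decide whether an annotated program is a proof tableau. Given $g$, we could test all candidates up to size $g(|\varphi|)$. The $\Sigma^0_2$-complete problem of Theorem 6.2(b) for $k=0$ would then be in $\Delta^0_2$. □

### 6.2 Logical Variables and Other Signatures

In Theorem 5.6(c), the extra variables may change their values at each iteration. For totally correct triples they can be kept constant, so that they become logical variables of a tableau. The proof uses the coprime moduli of Gödel's $\beta$-function.

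**Theorem 6.4.** *If $\{\varphi\}\,P\,\{\psi\}$ is totally correct, then there is an assertion $\alpha(\vec x,u,v)$ over $+,-,*,\mathsf{div}$ such that $\varphi$ is equivalent to $\exists u\,v.\,\alpha$ and $\{\alpha\}\,P\,\{\psi\}$ has a proof tableau. With one variable in place of $u,v$, this fails for $\{x\ge0\}\,P_1\,\{x=0\}$.*

*Proof.* The map $a\mapsto2a^2+a$ is injective from $\mathbb Z$ to $\mathbb N$, and $(a,b)\mapsto(a+b)^2+a$ is injective on $\mathbb N^2$. Composing them and adding $1$ gives an injective polynomial $\mathit{code}$ from states to positive integers, with $\mathit{code}(i,\vec a)\ge|a_j|$ for all $j$. For $K,q,r\in\mathbb N$, let
$$Z(K,q,r)=\{\sigma\mid \mathit{code}(\sigma)\le K\ \wedge\ r\mathbin{\mathsf{mod}}(1+\mathit{code}(\sigma)\,q)=0\}.$$
This set is finite and can be listed from $K,q,r$.

Every finite set $X$ of states has this form. Let $K$ bound its codes, and put $q=K!$ and $r=\prod_{\sigma\in X}(1+\mathit{code}(\sigma)\,q)$. The numbers $1+cq$ for $1\le c\le K$ exceed $1$ and are pairwise coprime, so $Z(K,q,r)=X$.

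It is decidable whether $Z(K,q,r)$ is inductive. By (F1), this property is equivalent to solvability of some $p(K,q,r,\vec w)=0$ in natural numbers $\vec w$. Let $\chi_i$ be the assertion
$$v\ge1\ \wedge\ p(K,q,r,\vec w)=0\ \wedge\ (i,\vec x)\in Z(K,q,r),$$
in which $K,q,r,\vec w$ are replaced by $\mathit{dig}_1(u,v),\mathit{dig}_2(u,v),\dots$. For fixed $u,v$, the $\chi_i$ define either the empty set or an inductive set $Z(K,q,r)$. By Lemma 3.3, there is a tableau with pre-condition $\alpha=\varphi\wedge\chi_1$.

If $\vec a$ satisfies $\varphi$, then total correctness makes the execution from $(1,\vec a)$ a finite inductive set. Hence $\alpha(\vec a,u,v)$ holds for some $u,v$.

Finally, suppose that one variable $u$ sufficed for $P_1$. Lemma 3.3 would give assertions $\chi_i(\vec x,u)$, and the formulas $\exists u.\,\chi_i$ would define a union of inductive sets containing all initial states. This $1$-definable invariant contradicts Lemma 6.1. □

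Sections 3, 4 and 5.2 and Lemma 6.1 use no special property of the arithmetical operations. We can therefore treat two other signatures. Call an expression *linear* if it multiplies and divides only by constants.

**Theorem 6.5.** *(a) If assertions and constraints may contain $\mathsf{exp}$, then every triple that holds has a lemma-free sequence of width at most $1$. Width $0$ still corresponds to proof tableaux, and does not suffice for $\{x\ge0\}\,P_1\,\{x=0\}$.*

*(b) If $P$, $\psi$ and the hypotheses of a lemma-free sequence are linear, then the triple has a proof tableau, whatever the width of the sequence.*

*Proof.* (a) The two components of the inverse of Cantor's pairing function are elementary. By (F4), they are given by terms $\pi_1(w),\pi_2(w)$. Substituting these for $u,v$ in $(**)$ and adding $w\ge0$ shows that every r.e. set is $1$-definable. Completeness follows as in Theorem 5.6(c). The correspondence at width $0$ follows from Lemmas 3.3, 5.1 and 5.2. The negative claim follows from Lemma 6.1, since the enumeration used for $P_1$ includes all quantifier-free formulas with $\mathsf{exp}$.

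(b) The invariant of Lemma 5.1 is definable in Presburger arithmetic. By quantifier elimination it is $0$-definable, using $\mathsf{mod}$ by constants. Lemma 3.3 applies. □

## 7 Conclusion

In this paper, we showed that extra variables account for the whole difference in proving power between proof tableaux and lemma-free RI. Over the assertion language of [18], inference sequences of width $0$ can be turned back into tableaux. One extra variable is worth any number of polynomially bounded ones. Two give relative completeness for programs with terminating LCTRSs. A reverse transformation therefore exists in the linear case but not in general.

Our lower bounds concern lemma-free sequences for the unmodified program. They do not cover auxiliary lemma equations or added ghost assignments. The completeness results rely on side conditions in non-linear integer arithmetic, so they do not give a decision procedure.

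One question for future work is the threshold for programs and constraints over $+,-,*$ alone, where digits cannot be extracted by division. The program $P_1$ shows that at least two extra variables are needed there, and nine suffice by [11] and Lemma 5.2. We do not know the exact number.

## References

1. K. R. Apt, J. A. Bergstra, L. G. L. T. Meertens. Recursive assertions are not enough – or are they? *Theoret. Comput. Sci.* 8, 1979.
2. A. Blass, Y. Gurevich. Inadequacy of computable loop invariants. *ACM Trans. Comput. Log.* 2(1), 2001.
3. J. Brotherston, Q. L. Le, G. Desai, Y. Oda. Cyclic proofs in Hoare logic and its reverse. arXiv:2504.14283, 2025.
4. S. Chen, N. Li, S. V. Sam. Generalized Ehrhart polynomials. *Trans. Amer. Math. Soc.* 364, 2012.
5. S. A. Cook. Soundness and completeness of an axiom system for program verification. *SIAM J. Comput.* 7(1), 1978.
6. E. Frenkel, K. L. McMillan, O. Padon, S. Shoham. Simplifying safety proofs with forward-backward reasoning and prophecy. arXiv:2604.15266, 2026.
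7. C. Fuhs, C. Kop, N. Nishida. Verifying procedural programs via constrained rewriting induction. *ACM Trans. Comput. Log.* 18(2), 2017.
8. K. Hagens, C. Kop. Bounded rewriting induction for LCSTRSs. arXiv:2601.02803, 2026.
9. J. Hartmanis. On the succinctness of different representations of languages. *SIAM J. Comput.* 9(1), 1980.
10. E. Jones, C.-H. L. Ong, S. Ramsay. CycleQ: an efficient basis for cyclic equational reasoning. *PLDI*, 2022.
11. J. P. Jones. Universal Diophantine equation. *J. Symb. Log.* 47(3), 1982.
12. C. Kop, N. Nishida. Term rewriting with logical constraints. *FroCoS*, 2013.
13. Y. Mansour, B. Schieber, P. Tiwari. Lower bounds for computations with the floor operation. *SIAM J. Comput.* 20(2), 1991.
14. S. S. Marchenkov. Superpositions of elementary arithmetic functions. *J. Appl. Ind. Math.* 1(3), 2007.
15. Yu. V. Matiyasevich. *Hilbert's Tenth Problem.* MIT Press, 1993.
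16. S. Mazzanti. Plain bases for classes of primitive recursive functions. *Math. Log. Q.* 48(1), 2002.
17. A. R. Meyer, D. M. Ritchie. The complexity of loop programs. *ACM National Conference*, 1967.
18. S. Mizutani, N. Nishida. Transforming proof tableaux of Hoare logic into inference sequences of rewriting induction. *WPTE 2017*; arXiv:1802.06494, 2018.
19. N. Nishida, K. Nishie, M. Kojima. Rewriting induction for existentially quantified equations in logically constrained rewriting. arXiv:2602.14636, 2026.
20. U. S. Reddy. Term rewriting induction. *CADE*, 1990.
21. R. I. Soare. *Recursively Enumerable Sets and Degrees.* Springer, 1987.
22. G. Wilmers. Bounded existential induction. *J. Symb. Log.* 50(1), 1985.
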